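\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Qc}{\mathcal Q}
\newcommand{\Ec}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\code}{\operatorname{code}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\yes}{\textsc{yes}}
\newcommand{\no}{\textsc{no}}

\title{Learning Halfspaces from Region Queries\\ with an Unknown Labeling Domain}
\author{Claude}
\date{Autonomous unpublished manuscript}

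\begin{document}
\maketitle

\begin{abstract}
A region query asks whether all examples in a chosen region have a given label. Kontonis, Ma and Tzamos \cite{KMT24} showed that $O(d\log n)$ such queries, from a fixed family of small VC dimension, label any pool of $n$ points classified by a halfspace in $\R^d$, provided the labeler looks only at the pool. When the labeler looks at an \emph{unknown superset} of the pool, their bound is $\tilde O(d^3\log n)$. We show that the correct exponent of $d$ in this model is two. We give a deterministic learner that makes $O(d^2\log^2 d\,\log n)$ queries from a family of VC dimension $\tilde O(d^3)$. We also prove that, for \emph{every} query family of VC dimension $\mathrm{poly}(d)$, every randomized learner needs $\Omega(d^2/\log^2 d)$ queries, already on pools of polynomial size. Thus an unknown labeling domain costs a factor of $d$, up to logarithmic factors. Both bounds extend to intersections of $k$ halfspaces, where the query complexity is $kd^2$ up to factors polylogarithmic in $k$, $d$ and $n$. The upper bound also covers arbitrary threshold networks.
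\end{abstract}

\section{Introduction}

Asking for labels one at a time is a poor way to learn a halfspace. If $n$ points lie on a circle and a line cuts off one of them, then finding that point takes $\Omega(n)$ label queries, although the class has VC dimension three \cite{Das04}. Questions about groups of examples remove this obstacle. A learner that may ask ``are all of these examples positive?'' can label a pool of $n$ points with $O(d\log n)$ questions, for any class of VC dimension $d$ \cite{BH12,KMT24}.

An arbitrary group of examples may take as long to describe as the pool itself. Kontonis, Ma and Tzamos \cite{KMT24} therefore proposed \emph{region queries}, in which the group is specified by a region from a fixed family $\Qc$ of small VC dimension. A labeler who is shown a region need not know which examples the learner holds. It answers with respect to its own \emph{labeling domain} $L$, which contains the pool $S$ and is otherwise unknown:
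\begin{equation}\label{eq:query}
\text{query }(R,y):\qquad\text{``does every point of $R\cap L$ have label $y$?''}
\end{equation}
The two answers are now of unequal value. A \yes{} labels the pool points in $R$, but the learner cannot conclude anything about other points of $R$, which may lie outside $L$. A \no{} may be caused by a point that the learner has never seen.

Both extreme choices of $L$ are easy. If $L=S$, then $O(d\log n)$ queries from a family of VC dimension $O(d)$ suffice \cite{KMT24}. If $L=\R^d$, then singleton regions are membership queries, and $\tilde O(d\log n)$ of them suffice for homogeneous halfspaces \cite{HKLM20}. For unknown $L$, the bound of \cite{KMT24} for halfspaces is $\tilde O(d^3\log n)$, with a family of VC dimension $\tilde O(d^3)$. The only earlier lower bound we know for such families is the counting bound $\Omega(d\log(n/d))$. This gap raises the following question.

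\begin{center}
\emph{How many region queries does it take to learn a halfspace\\ when the labeling domain is unknown?}
\end{center}

\subsection{Our Contributions}

We answer this question up to factors polylogarithmic in $d$ and $n$.

\paragraph{Results.} Section~\ref{sec:main} gives the formal statements, and Table~\ref{tab:results} compares them with earlier bounds.
\begin{itemize}[leftmargin=1.5em]
\item Theorem~\ref{thm:upper} gives a deterministic learner for Boolean combinations of $k$ halfspaces. For one halfspace it makes $\tilde O(d^2\log n)$ queries, with a family of VC dimension $\tilde O(d^3)$.
\item Theorem~\ref{thm:lower} shows that intersections of $k$ halfspaces require $\Omega(kd^2/\log^2(kdV))$ queries from any family of VC dimension $V$. The learner may be randomized and computationally unbounded. The case $k=1$ separates an unknown labeling domain from both $L=S$ and $L=\R^d$.
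\item Corollaries~\ref{cor:half} and~\ref{cor:nets} specialize these bounds to halfspaces, intersections of halfspaces and threshold networks.
\end{itemize}
These results concern the number of queries. Our learner takes time exponential in $d$, whereas the halfspace learner of \cite{KMT24} runs in polynomial time.

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
Result & Labeling domain & Queries & VC dimension of $\Qc$\\
\midrule
\cite{KMT24} & $L=S$ & $O(d\log n)$ & $O(d)$\\
\cite{HKLM20} (homogeneous) & $L=\R^d$ & $\tilde O(d\log n)$ & $1$\\
\cite{KMT24} & unknown & $\tilde O(d^3\log n)$ & $\tilde O(d^3)$\\
\midrule
Theorem~\ref{thm:upper} & unknown & $O(d^2\log^2d\,\log n)$ & $\tilde O(d^3)$\\
Theorem~\ref{thm:lower} & unknown & $\Omega(d^2/\log^2 d)$ & any $\mathrm{poly}(d)$\\
\bottomrule
\end{tabular}
\caption{Labeling $n$ points classified by a halfspace in $\R^d$. The lower bound applies once $n$ exceeds a polynomial in $d$.}
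\label{tab:results}
\end{table}

\paragraph{Techniques.} Both proofs reflect the same accounting. The learner needs about $d$ bits of information on the target, and an unseen counterexample yields one bit for about $d$ queries.
\begin{itemize}[leftmargin=1.5em]
\item The upper bound applies one geometric decomposition twice. In parameter space, it gives finitely many abstaining experts, one of which is never wrong anywhere in $\R^d$. In instance space, it locates an unseen counterexample just well enough to discard a constant fraction of the experts.
\item The lower bound fills $L$ with decoys that are weakly correlated with a hidden direction. Reverse hypercontractivity shows that a simple region containing many pool points cannot avoid the decoys unless the learner knows $\Omega(d)$ bits about this direction. An information inequality shows that each query reveals only $\tilde O(1/d)$ bits on average.
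\end{itemize}

\subsection{Related Literature}

\paragraph{Enriched queries.} Class-conditional queries \cite{BH12} and comparison queries \cite{KLMZ17} are earlier ways of overcoming the limits of label queries. The closest work to ours is \cite{KMT24}, which introduced the model. Its halfspace learner combines a Forster transform with a modified perceptron, and labels an $\Omega(1/d)$ fraction of the pool per phase. We take two ideas from it: locating an unseen counterexample by binary search, and adding an example of known label to a region to keep the answer meaningful.

\paragraph{Brackets and triangulations.} Braverman, Kol, Moran and Saxena \cite{BKMS21} constructed small families of pointwise inner and outer approximations to halfspaces, known as containers or brackets. Their construction uses the bottom-vertex triangulation \cite{Cla88}, which also underlies Meiser's point-location algorithm \cite{Mei93}. Our Lemma~\ref{lem:code} is a version of this triangulation. Montasser \cite{Mon26} turned brackets that are exact on a finite sequence into abstaining experts, and showed that brackets are preserved under Boolean composition. Our Lemma~\ref{lem:experts} follows these works, and we prove it because we need its explicit form. Replacing the majority vote of the halving algorithm \cite{Lit88} by a small committee follows \cite{MY16,HLM21}.

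\paragraph{Estimation with limited communication.} It is known that one bit about a $d$-dimensional sample carries only about a $1/d$ fraction of the sample's information on its mean \cite{ZDJW13,BGMNW16,BHO20,ACST23}. Our Lemma~\ref{lem:info} is an inequality of this type, proved with the sub-Gaussian score argument from that literature. The new step is the reduction showing that a learner with simple regions must solve such an estimation problem, although the labels it wants are independent of the mean.

\section{Preliminaries and Technical Definitions}
\label{sec:prelim}

\paragraph{Problem setup.} Fix a class $\Hc\subseteq\{0,1\}^{\R^d}$ and a family $\Qc$ of subsets of $\R^d$. The family is chosen before the pool. The interaction is as follows.
\begin{enumerate}[leftmargin=2em]
\item An adversary chooses a pool $S\subset\R^d$ of at most $n$ points, a set $L\supseteq S$, and a target $h_\star\in\Hc$. The learner sees only $S$.
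\item The learner adaptively asks queries $(R,y)\in\Qc\times\{0,1\}$, which are answered according to \eqref{eq:query}.
\item The learner succeeds if it outputs $h_\star(x)$ for every $x\in S$.
\end{enumerate}
A \emph{$y$-counterexample} is a point $x\in L$ with $h_\star(x)\ne y$.

\begin{remark}[Empty Regions]
Our upper bound allows an arbitrary answer when $R\cap L=\emptyset$. Our lower bound holds even if the answer in that case is always \yes.
\end{remark}

Throughout, $d\ge3$, $n\geq 2$, $p=d+1$, and $\bar x=(x,1)\in\R^p$. A halfspace is a function $h_w(x)=\one[\ip{w}{\bar x}\ge0]$ with $w\in\R^p\setminus\{0\}$. For a nonempty set $\Fc$ of Boolean functions on $\{0,1\}^k$, let
\[
\Hc_{k,\Fc}=\{x\mapsto f(h_{w_1}(x),\dots,h_{w_k}(x)):\ f\in\Fc,\ w_1,\dots,w_k\in\R^p\setminus\{0\}\}.
\]
Signs take values in $\{-1,0,1\}$.

\begin{definition}[Experts]
An \emph{expert} is a function $E:\R^d\to\{0,1,\perp\}$. It is \emph{sound} for $h$ if $E(x)\in\{h(x),\perp\}$ for all $x\in\R^d$. It is \emph{total} on $S$ if $E(x)\ne\perp$ for all $x\in S$.
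\end{definition}

\begin{definition}[Conformity]
For $v,z,z'\in\R^p$, we say that $z'$ \emph{conforms to $z$ at $v$} if $\sgn\ip{v}{z'}\in\{0,\sgn\ip{v}{z}\}$.
\end{definition}

\paragraph{Standard tools.} By the Sauer--Shelah lemma, a family of VC dimension $V$ has at most $(t+1)^V$ traces on $t$ points. We also use the following results.

\begin{fact}[Nets and Approximations \cite{BEHW89,Tal94}]\label{fact:nets}
Let $G$ be a finite multiset with a family of subsets, called ranges, of VC dimension at most $V\geq1$. For $\varepsilon\in(0,1/2)$, some list of $O((V/\varepsilon)\log(1/\varepsilon))$ elements of $G$ meets every range of size greater than $\varepsilon|G|$. Also, for some list of $O(V)$ elements, the frequency of every range in the list is within $1/6$ of its frequency in $G$.
\end{fact}

\begin{fact}[Sign Vectors \cite{War68,GJ95,Mat02}]\label{fact:signs}
A list of $m$ linear forms on $\R^p$ has at most $(2m+1)^p$ sign vectors. A list of $m\ge P$ polynomials of degree at most $\delta$ in $P$ real variables has at most $(8e\delta m/P)^P$ sign vectors.
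\end{fact}

\begin{fact}[Reverse Small-Set Expansion \cite{MORSS06}]\label{fact:reverse}
Let $0\le\rho<1$. Let $u$ be uniform on $\{\pm1\}^s$, and given $u$, let $z\in\{\pm1\}^s$ have independent coordinates with $\E z_i=\rho u_i$. If $B,T\subseteq\{\pm1\}^s$ have uniform measures $e^{-a^2/2}$ and $e^{-b^2/2}$, where $a,b\ge0$, then
\[
\Prob(u\in B,\ z\in T)\ge\exp\Big(-\frac{a^2+2\rho ab+b^2}{2(1-\rho^2)}\Big).
\]
\end{fact}

\section{Main Results}
\label{sec:main}

Our first result is an upper bound. It makes no assumption on margins, bit complexity or general position.

\begin{theorem}\label{thm:upper}
For every $d$, $k$ and $\Fc$ there is a query family $\Qc$, independent of $n$, of VC dimension
\[
O\big(kd^3\log^3(kd)+d\log(kd)\log|\Fc|\big)
\]
with the following property. For every pool $S$ of at most $n$ points, every $L\supseteq S$ and every target in $\Hc_{k,\Fc}$, the deterministic Algorithm~\ref{alg:main} labels $S$ correctly with
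\[
O\big(d\log d\,\log(kd)\cdot(kd\log n+\log|\Fc|)\big)
\]
queries from $\Qc$.
\end{theorem}

\begin{algorithm}[h]
\caption{Halving with unseen counterexamples}
\label{alg:main}
\textbf{Input:} a pool $S$. If $|S|\le p$, ask $(\{x\},1)$ for each $x\in S$, output the labels and stop.

Otherwise, let $\Ec$ be the experts of Lemma~\ref{lem:experts}, and repeat the following round.
\begin{enumerate}[leftmargin=2em,itemsep=1pt]
\item Choose a committee $E_1,\dots,E_r\in\Ec$ as in Lemma~\ref{lem:committee}. For $y\in\{0,1\}$, let $R_y$ be the set of $x\in\R^d$ on which at least $r/2$ members predict $y$.
\item For each $y$ with $R_y\cap S\ne\emptyset$, pick $x_y\in R_y\cap S$ and do the following.
\begin{enumerate}
\item Ask $(\{x_y\},y)$. On \no, delete from $\Ec$ all experts that predict $y$ at $x_y$, and start a new round.
\item Ask $(R_y,y)$. On \no, obtain a set $C$ from Algorithm~\ref{alg:locate}, delete from $\Ec$ all experts that predict $y$ throughout $C$, and start a new round.
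\end{enumerate}
\item Give label $y$ to every point of $S\cap R_y$, for $y\in\{0,1\}$, and stop.
\end{enumerate}
\end{algorithm}

Our second result shows that no simple query family avoids the quadratic dependence on $d$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ such that the following holds. Let $k,V\ge1$ be integers, let $N=200kd^3V$, and suppose that $\ln N\le c_0d$. Let $\Qc$ be any family of subsets of $\R^d$ of VC dimension at most $V$. Suppose that a randomized learner makes at most $q$ queries from $\Qc$, and succeeds with probability at least $1/2$ for every pool of at most $kN$ points, every labeling domain, and every intersection of $k$ halfspaces. Then
\[
q\ \ge\ c_0\,\frac{kd^2}{\ln^2N}.
\]
\end{theorem}

Section~\ref{sec:overview} explains the ideas. The proofs are in Sections~\ref{sec:upper} and~\ref{sec:lower}.

\begin{remark}[The Hard Instances]
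In the proof of Theorem~\ref{thm:lower}, $L$ has size $\mathrm{poly}(k,d,V)$ and is fixed before the interaction, and the pool has exactly one negative point. For $k=1$, all points lie in $\{\pm1\}^d$ and the halfspace can be taken homogeneous. The bound remains $d^{2-o(1)}$ for $V$ as large as $\exp(d^{o(1)})$.
\end{remark}

\subsection{Consequences for Natural Function Classes}

Taking $k=1$ and letting $\Fc$ contain only the identity gives the result for halfspaces.

\begin{corollary}[Halfspaces]\label{cor:half}
With an unknown labeling domain, halfspaces in $\R^d$ can be learned with $O(d^2\log^2d\,\log n)$ queries from a family of VC dimension $O(d^3\log^3d)$. Every family of VC dimension at most $V=\mathrm{poly}(d)$ requires $\Omega(d^2/\log^2d)$ queries when $n\ge200d^3V$.
\end{corollary}

Next, fix the architecture of a feed-forward threshold network in which only $k$ first-layer units read the input, and the other units have $W$ weights and biases in total. Once its predecessors are fixed, a later unit with $t$ parameters computes one of at most $(2^k+1)^t$ functions on $\{0,1\}^k$. Hence $\log|\Fc|=O(kW)$.

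\begin{corollary}[Intersections and Networks]\label{cor:nets}
The networks above can be learned with $\tilde O(kd(d\log n+W))$ queries from a family of VC dimension $\mathrm{poly}(k,d,W)$. Intersections of $k$ halfspaces can be learned with $\tilde O(kd^2\log n)$ queries. For $k,V\le\mathrm{poly}(d)$ and $n\ge200k^2d^3V$, intersections require $\tilde\Omega(kd^2)$ queries from any family of VC dimension at most $V$.
\end{corollary}

A network with one hidden layer of $k$ units can compute any intersection of $k$ halfspaces, and has $W=k+1$. So the bounds also match for these networks, up to polylogarithmic factors, when $k\le d$.

\section{Overview of Our Approach}
\label{sec:overview}

\paragraph{Warmup: the labeler looks only at the pool.} There are $n^{O(d)}$ ways for a halfspace to label $S$. Keep one representative for each, test the majority vote, find a mistake by binary search over $S$, and discard the representatives that made it. After $O(d\log n)$ mistakes the vote is correct.

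\paragraph{Challenge: the counterexample is not in the pool.} Two steps of this argument fail when $L\ne S$. First, the representative that agrees with $h_\star$ on $S$ may be wrong on $L$, and would then be discarded. We replace representatives by experts that are total on $S$, one of which is sound on all of $\R^d$. There are still only $n^{O(d)}$ of them.

Second, the counterexample can be any point of $\R^d$, so no finite search identifies it. It is enough to confine it to a set on which most of the remaining experts are constant. We take a net of the experts' defining hyperplanes and triangulate its arrangement. There are $2^{O(d\log d)}$ cells, so binary search finds one that contains a counterexample with $O(d\log d)$ queries. At most half of the hyperplanes cross this cell. After $O(\log d)$ repetitions, most experts are constant on what remains.

\paragraph{Why a factor of $d$ must be lost.} Draw a pool of $N=\mathrm{poly}(d,V)$ uniform points from the Boolean cube, and hide one negative point in it. A learner with far fewer than $N/(dV)$ queries must obtain \yes{} answers on regions that contain many pool points. Since $\Qc$ is simple and was fixed in advance, such a region has measure more than $1/N$ in the cube.

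Now add negative decoys that are biased by $\tilde O(1/\sqrt d)$ per coordinate toward a hidden vector $u$. A given set of measure $1/N$ is likely to avoid them only for an $e^{-\Omega(d)}$ fraction of the vectors $u$. The learner thus needs $\Omega(d)$ bits about $u$, and the decoys release them at a rate of $\tilde O(1/d)$ bits per query. We create the negative pool point by tilting the target slightly away from $u$. This makes its position independent of the decoys, so they cannot help to find it directly.

\section{Proof of Theorem~\ref{thm:upper}}
\label{sec:upper}

We first construct the experts, then count the queries, and finally bound the VC dimension of the queried regions.

\subsection{Constructing the Experts}

\begin{lemma}[Codes]\label{lem:code}
Let $A=(a_1,\dots,a_m)$ be a list of vectors that spans $\R^p$. There is a map $\code_A$ from $\R^p\setminus\{0\}$ onto a set of at most $(3m^2)^p$ strings, and each string $\kappa$ has \emph{generators} $g_0,\dots,g_{p-1}\in\R^p$, such that:
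\begin{enumerate}[label=(\roman*)]
\item every $g_j$ conforms to $g_0$ at every $a_i$;
\item if $\code_A(z)=\kappa$, then $z=\sum_j\lambda_jg_j$ with $\lambda_0>0$ and all $\lambda_j\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given $z\ne0$, let $\sigma=(\sgn\ip{a_i}{z})_{i\le m}$, let $z_0=z$, and let
\[
K_0=\{z':\ \sgn\ip{a_i}{z'}\in\{0,\sigma_i\}\text{ for all }i\}.
\]
At step $j=0,1,\dots$ we have a cone $K_j\subseteq K_0$, determined by the string $(\sigma,i_0,\dots,i_{j-1})$ built so far, and a point $z_j\in K_j$. If $K_j=\{0\}$, we stop and output this string. Otherwise, choose $g_j\in K_j\setminus\{0\}$ as a function of the string alone. For $j=0$, choose $g_0$ with sign vector exactly $\sigma$.

Let $I_j=\{i:\ip{a_i}{g_j}\ne0\}$, which is nonempty because $A$ spans $\R^p$. Define
\begin{equation}\label{eq:pivot}
\lambda_j=\min_{i\in I_j}\frac{\ip{a_i}{z_j}}{\ip{a_i}{g_j}},\qquad
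z_{j+1}=z_j-\lambda_jg_j,\qquad
K_{j+1}=K_j\cap a_{i_j}^\perp,
\end{equation}
where $i_j$ is the smallest index attaining the minimum. The ratios are nonnegative because $z_j,g_j\in K_0$, and they are positive when $j=0$. For $i\in I_j$, the choice of $\lambda_j$ gives $\sgn\ip{a_i}{z_{j+1}}\in\{0,\sigma_i\}$, with value $0$ at $i=i_j$. For $i\notin I_j$, the inner product does not change. Thus $z_{j+1}\in K_{j+1}$.

The vector $g_j$ is orthogonal to $a_{i_0},\dots,a_{i_{j-1}}$ but not to $a_{i_j}$. So the selected vectors $a_{i_j}$ are linearly independent, and the process stops after $\ell\le p$ steps with $z_\ell=0$. Set $g_j=0$ for $\ell\le j<p$. Then (ii) follows from \eqref{eq:pivot}, and (i) holds because every $g_j$ lies in $K_0$. No output string is a proper prefix of another, so by Fact~\ref{fact:signs} there are at most $(2m+1)^pm^p\le(3m^2)^p$ of them.
\end{proof}

We order codes lexicographically. The first application of Lemma~\ref{lem:code} is in parameter space.

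\begin{lemma}[Experts]\label{lem:experts}
For every pool $S$ of at most $n$ points there is an indexed family $\Ec$ of at most $|\Fc|\,(3(n+p)^2)^{kp}$ experts, all total on $S$, that contains a sound expert for each $h\in\Hc_{k,\Fc}$. Each expert is specified by some $f\in\Fc$ and $kp$ generators $v\in\R^p$, and its value at $x$ depends only on $f$ and the signs of the numbers $\ip{v}{\bar x}$.
\end{lemma}

\begin{proof}
Let $A$ list the standard basis and the vectors $\bar x$ for $x\in S$. For a code $\kappa$ with generators $g_0,\dots,g_{p-1}$, define
\[
e_\kappa(x)=
\begin{cases}
1&\text{if }\ip{g_j}{\bar x}\ge0\text{ for all }j,\\
0&\text{if }\ip{g_0}{\bar x}<0\text{ and }\ip{g_j}{\bar x}\le0\text{ for all }j,\\
\perp&\text{otherwise.}
\end{cases}
\]
By Lemma~\ref{lem:code}(i), $e_\kappa$ is total on $S$. By (ii), it is sound for $h_w$ whenever $\code_A(w)=\kappa$. For each tuple $(f,\kappa_1,\dots,\kappa_k)$, include the expert that outputs $\perp$ if some $e_{\kappa_i}(x)=\perp$, and outputs $f(e_{\kappa_1}(x),\dots,e_{\kappa_k}(x))$ otherwise. It is total on $S$, and it is sound for $f(h_{w_1},\dots,h_{w_k})$ when $\kappa_i=\code_A(w_i)$ for all $i$.
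\end{proof}

\subsection{Query Complexity Analysis}

From now on, $\Ec$ denotes the experts that have not been deleted.

\begin{lemma}[Committee]\label{lem:committee}
There is a list of $r=O(d\log(kd))$ experts in $\Ec$ such that, for all $x\in\R^d$ and $y\in\{0,1\}$, if at least $r/2$ of them predict $y$ at $x$, then at least $|\Ec|/3$ experts in $\Ec$ do.
\end{lemma}

\begin{proof}
Consider the ranges $\{E\in\Ec:E(x)=y\}$. Any $t$ experts have $tkp$ generators, so by Fact~\ref{fact:signs} the ranges have at most $2(2tkp+1)^p$ traces on them. The VC dimension is therefore $O(d\log(kd))$. Apply the second part of Fact~\ref{fact:nets}.
\end{proof}

The second application of Lemma~\ref{lem:code} is in instance space. For $z,z'\in\R^p$, let $\Gamma(z,z')$ be the set of $v\in\R^p$ at which $z'$ does not conform to $z$. This is a fixed Boolean combination of four halfspaces, so these sets have VC dimension $O(p)$. By Fact~\ref{fact:nets}, every finite multiset $G\subset\R^p$ has a \emph{net} of size $O(d^2\log d)$ that meets each $\Gamma(z,z')$ containing more than $|G|/(2p)$ elements of $G$.

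\begin{algorithm}[h]
\caption{Locating a counterexample}
\label{alg:locate}
\textbf{Input:} experts $\Ec$, a region $R_y$ containing a $y$-counterexample, and a pool point $x_y$ with label $y$.

Let $C=R_y$, and let $G$ be the multiset of all $kp|\Ec|$ generators of the experts in $\Ec$.

Repeat the following pass $\tau=\lceil\log_2(6kp)\rceil$ times, and then return $C$.
\begin{enumerate}[leftmargin=2em,itemsep=1pt]
\item Let $A$ list the standard basis and a net for $G$.
\item By binary search, find the smallest code $\kappa$ for which the query
\[
\big(\{x_y\}\cup\{x\in C:\code_A(\bar x)\le\kappa\},\ y\big)
\]
is answered \no. Let $g_0,\dots,g_{p-1}$ be the generators of $\kappa$.
\item Set $C\gets\{x\in C:\code_A(\bar x)=\kappa\}$ and $G\gets G\cap\bigcup_j\Gamma(g_0,g_j)$.
\end{enumerate}
\end{algorithm}

\begin{lemma}[Localization]\label{lem:locate}
Algorithm~\ref{alg:locate} makes $O(d\log d\,\log(kd))$ queries. It returns a set $C\subseteq R_y$ that contains a $y$-counterexample, and all but at most $|\Ec|/6$ experts are constant on $C$.
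\end{lemma}

\begin{proof}
Every queried region contains $x_y\in L$, whose label is $y$. So the answer is \no{} exactly when $\{x\in C:\code_A(\bar x)\le\kappa\}$ contains a $y$-counterexample. This condition is monotone in $\kappa$, and it holds for the largest code if $C$ contains a counterexample. By induction, each search is well defined and leaves a counterexample in $C$. Since $A$ has length $m=O(d^2\log d)$, a search takes at most $\lceil p\log_2(3m^2)\rceil=O(d\log d)$ queries.

Suppose that a pass removes $v$ from $G$. Then every $g_j$ conforms to $g_0$ at $v$. By Lemma~\ref{lem:code}(ii), $\sgn\ip{v}{\bar x}=\sgn\ip{v}{g_0}$ for all $x$ in the new set $C$. This remains true in later passes because $C$ only shrinks.

By Lemma~\ref{lem:code}(i), the net misses each of the $p$ sets $\Gamma(g_0,g_j)$. Each of them therefore contains at most $|G|/(2p)$ elements of $G$, and so each pass at least halves $|G|$. At the end, $|G|\le kp|\Ec|2^{-\tau}\le|\Ec|/6$. An expert with no generator left in $G$ is constant on $C$.
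\end{proof}

\begin{lemma}[Number of Queries]\label{lem:queries}
Algorithm~\ref{alg:main} labels $S$ correctly within the query bound of Theorem~\ref{thm:upper}.
\end{lemma}

\begin{proof}
The case $|S|\le p$ is immediate, so assume $n>p$. An expert is deleted only if it predicts $y$ on a $y$-counterexample. Hence the expert that is sound for $h_\star$ is never deleted.

A \no{} in step 2(a) deletes at least $|\Ec|/3$ experts, by Lemma~\ref{lem:committee}. After a \no{} in step 2(b), the set $C$ contains a counterexample $x\in R_y$. At least $|\Ec|/3$ experts predict $y$ at $x$, and at most $|\Ec|/6$ experts are nonconstant on $C$. So at least $|\Ec|/6$ experts are deleted. By Lemma~\ref{lem:experts}, there are $O(kd\log n+\log|\Fc|)$ rounds, and Lemma~\ref{lem:locate} bounds the cost of each.

All committee members are total on $S$, so $S\subseteq R_0\cup R_1$. In the last round, the query $(R_y,y)$ is answered \yes{} whenever $R_y$ meets $S$. The output is therefore correct.
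\end{proof}

\subsection{VC Dimension Analysis}

Let $\Qc$ consist of all regions that Algorithm~\ref{alg:main} can query, over all finite pools, targets and labeling domains.

\begin{lemma}\label{lem:vc}
The VC dimension of $\Qc$ is $O(kd^3\log^3(kd)+d\log(kd)\log|\Fc|)$.
\end{lemma}

\begin{proof}
Let $r=O(d\log(kd))$ and $m=O(d^2\log d)$ bound the lengths of the committee and of the lists $A$ in Algorithm~\ref{alg:locate}. A queried region is a singleton, a set $R_y$, or the union of a singleton with a subset of $R_y$ defined by at most $\tau$ conditions of the form $\code_A(\bar x)=\kappa$ or $\code_A(\bar x)\le\kappa$. We describe it by real parameters and a bit string.

Consider one such condition, with $\kappa=(\sigma,i_0,\dots,i_{\ell-1})$. If the code of $z$ begins with $(\sigma,i_0,\dots,i_{j-1})$, then \eqref{eq:pivot} gives $z_j=U_jz$, where
\[
U_0=\mathrm{Id},\qquad U_{j+1}=\Big(\mathrm{Id}-\frac{g_ja_{i_j}^{\top}}{\ip{a_{i_j}}{g_j}}\Big)U_j.
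\]
Take as real parameters the vectors $a_i$, the matrices $U_j$, and the numbers $\beta_{j,i}=1/\ip{a_i}{g_j}$ for $i\in I_j$. Record $\kappa$ and the sets $I_j$ in $O(mp)$ bits. Given these bits, the signs of
\[
\ip{a_i}{\bar x}\qquad\text{and}\qquad
\beta_{j,i}\ip{a_i}{U_j\bar x}-\beta_{j,i'}\ip{a_{i'}}{U_j\bar x}
\]
determine $\code_A(\bar x)$ up to and including its first difference from $\kappa$. They therefore decide the condition. For fixed $x$, these are at most $m+pm^2$ polynomials of degree at most three in the real parameters.

The set $R_y$ is decided by $y$, the $r$ functions in $\Fc$ used by the committee, and the signs of $rkp$ inner products. A singleton is decided by $d$ signs. Including the form of the region and the lengths of the lists, we use
\[
B=O(r\log|\Fc|+\tau mp)\ \text{bits}\qquad\text{and}\qquad P=O(rkp^2+\tau(mp+p^3))\ \text{real parameters}.
\]
For each bit string, membership of a point is a fixed function of the signs of at most $\nu=\mathrm{poly}(k,d)$ polynomials of degree at most three.

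If $t\ge P$ points are shattered, Fact~\ref{fact:signs} gives $2^t\le2^B(24e\nu t/P)^P$. Using $\log_2(t/P)\le1+t/(2P)$, we obtain $t=O(B+P\log\nu)$, which is within the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Combine Lemmas~\ref{lem:queries} and~\ref{lem:vc}.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}
\label{sec:lower}

We take $c_0=10^{-10}$ and do not optimize constants. Recall that $N=200kd^3V$, and set
\[
s=d-2,\qquad M=N^5,\qquad \rho=16\sqrt{\frac{\ln N}{s}}.
\]
The hypothesis gives $s\ge6400\ln N$, so $\rho\le1/5$ and $s\ge32000$. Suppose that a learner makes at most $q<c_0kd^2/\ln^2N$ queries. Since $s\ge d/3$,
\begin{equation}\label{eq:q}
q\le10^{-9}\,\frac{ks^2}{\ln^2N}\le kd^2\le N.
\end{equation}
We construct a random instance on which the learner succeeds with probability less than $1/2$.

\subsection{The Hard Instance}

Let $\mu$ be the uniform distribution on $\Omega=\{\pm1\}^s$. For $u\in\Omega$, let $P_u$ be the product distribution on $\Omega$ with mean $\rho u$. We place $k$ copies of $\Omega$ in $\R^d$ by the maps $\iota_c(x)=(x,c,c^2)$, for $c\in[k]$. Independently for each copy $c$, draw
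\begin{itemize}[leftmargin=1.5em,itemsep=1pt]
\item a hidden direction $u_c\sim\mu$;
\item pool points $x_{c,1},\dots,x_{c,N}$ i.i.d.\ from $\mu$, independently of everything else;
\item decoys $z_{c,1},\dots,z_{c,M}$ i.i.d.\ from $P_{u_c}$.
\end{itemize}
The pool $S$ consists of the points $\iota_c(x_{c,j})$. The labeling domain $L$ consists of $S$ and the points $\iota_c(z_{c,j})$.

Independently of all this, draw an index $(c^\star,j^\star)$ uniformly from $[k]\times[N]$, and write $x^\star=x_{c^\star,j^\star}$. Let $w_{c^\star}=u_{c^\star}+\rho x^\star$, and let $w_c=u_c$ for $c\ne c^\star$. The target is the intersection of the $k$ halfspaces
\[
\big\{(x,a,b)\in\R^s\times\R\times\R:\ \ip{w_c}{x}\le\rho s/2+2s(b-2ca+c^2)\big\}.
\]
On copy $c'$ we have $b-2ca+c^2=(c'-c)^2$, and $\ip{w_c}{x}\le2s$ on $\Omega$. So the $c$-th halfspace contains every copy other than $c$, and
\[
h_\star(\iota_c(x))=\one[\ip{w_c}{x}\le\rho s/2]\qquad\text{for all }x\in\Omega.
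\]

\begin{lemma}[Labels]\label{lem:labels}
With probability at least $0.99$, every decoy has label $0$, the pool point with index $(c^\star,j^\star)$ has label $0$, and the pool points with all other indices have label $1$.
\end{lemma}

\begin{proof}
It suffices that $|\ip{u_c}{x_{c,j}}|\le\rho s/4$ for all pool points, that $\ip{u_c}{z_{c,j}}>3\rho s/4$ for all decoys, and that $|\ip{x^\star}{v}|\le s/4$ for every other pool point or decoy $v$ in copy $c^\star$. These are at most $2k(N+M)\le4N^6$ conditions. The point $x^\star$ is uniform and independent of each such $v$. By Hoeffding's inequality, each condition fails with probability at most $2e^{-\rho^2s/32}=2N^{-8}$. The total failure probability is at most $8N^{-2}\le0.01$.
\end{proof}

\subsection{Avoiding the Decoys Takes Many Queries}

For $T\subseteq\Omega$, let $B(T)=\{u\in\Omega:P_u(T)<N^{-4}\}$. The first lemma says that a set of nonnegligible measure is rarely hit by decoys only for an exponentially small set of directions.

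\begin{lemma}[Few Directions Avoid a Large Set]\label{lem:bad}
If $\mu(T)\ge1/N$, then $\mu(B(T))\le e^{-s/2048}$.
\end{lemma}

\begin{proof}
Suppose not. Write $\mu(B(T))=e^{-a^2/2}$ and $\mu(T)=e^{-b^2/2}$ with $a,b\geq0$. Then $a\le\sqrt s/32$ and $b\le\sqrt{2\ln N}$, so $\rho a+b\le2\sqrt{\ln N}$. Dividing the bound of Fact~\ref{fact:reverse} by $\mu(B(T))$ gives
\[
\E_{u\sim\mu}\big[P_u(T)\mid u\in B(T)\big]\ge\exp\Big(-\frac{(\rho a+b)^2}{2(1-\rho^2)}\Big)\ge N^{-4}.
\]
This contradicts the definition of $B(T)$.
\end{proof}

The second lemma limits the rate at which the decoys reveal $u=(u_1,\dots,u_k)$. Information is measured in nats.

\begin{lemma}[Information in the Decoys]\label{lem:info}
Let $\Pi$ be a function of the decoys that takes at most $e^H$ values. Suppose that every event $\{\Pi=\pi\}$ has the product form $\{z_{c,j}\in A_{c,j}(\pi)\text{ for all }c,j\}$. Then $I(u;\Pi)\le7\rho^2H$.
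\end{lemma}

\begin{proof}
Let $Q_u$ be the law of $\Pi$ given $u$, and let $u^{c,i}$ be $u$ with the bit $u_{c,i}$ flipped. The bits of $u$ are independent, so the chain rule bounds $I(u;\Pi)$ by the sum over $(c,i)$ of the information between $u_{c,i}$ and $\Pi$ given all other bits. By convexity of relative entropy,
\begin{equation}\label{eq:chain}
I(u;\Pi)\le\sum_{c,i}\E_u\KL\Big(Q_u\,\Big\|\,\frac{Q_u+Q_{u^{c,i}}}2\Big)\le\frac12\,\E_u\sum_{c,i}\KL(Q_u\|Q_{u^{c,i}}).
\end{equation}

Fix $u$. Flipping $u_{c,i}$ multiplies $P_{u_c}(z)$ by $1+\phi_{c,i}(z)$, where
\[
\phi_{c,i}(z)=\frac{1-\rho u_{c,i}z_i}{1+\rho u_{c,i}z_i}-1\in\Big\{\frac{-2\rho}{1+\rho},\ \frac{2\rho}{1-\rho}\Big\}.
\]
Under $P_{u_c}$, the coordinates of $\phi_c=(\phi_{c,i})_{i\le s}$ are independent and have mean zero. Each is at least $-1/3$ and lies in an interval of length at most $5\rho$.

For a nonempty $A\subseteq\Omega$, let $\xi=\E_{P_{u_c}}[\phi_c\mid A]\in\R^s$. For $\lambda>0$, Jensen's inequality and Hoeffding's lemma give
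\[
\lambda\|\xi\|_2^2\le\ln\E_{P_{u_c}}\big[e^{\lambda\ip{\xi}{\phi_c}}\mid A\big]\le\ln\frac1{P_{u_c}(A)}+\frac{25\rho^2\lambda^2}{8}\|\xi\|_2^2.
\]
Taking $\lambda=4/(25\rho^2)$ yields
\begin{equation}\label{eq:levelone}
\|\xi\|_2^2\le\frac{25}2\rho^2\ln\frac1{P_{u_c}(A)}.
\end{equation}

Let $\xi_{c,j,i}(\pi)=\E_{P_{u_c}}[\phi_{c,i}\mid A_{c,j}(\pi)]$. The product form gives
\[
Q_u(\pi)=\prod_{c,j}P_{u_c}(A_{c,j}(\pi))\qquad\text{and}\qquad
\frac{Q_{u^{c,i}}(\pi)}{Q_u(\pi)}=\prod_j\big(1+\xi_{c,j,i}(\pi)\big).
\]
It also shows that, given $u$ and $\Pi=\pi$, the decoy $z_{c,j}$ has law $P_{u_c}(\cdot\mid A_{c,j}(\pi))$. Hence $\E_{\pi\sim Q_u}\xi_{c,j,i}(\pi)=\E_{P_{u_c}}\phi_{c,i}=0$. Using $-\ln(1+t)\le-t+t^2$ for $t\ge-1/2$, and then \eqref{eq:levelone}, we obtain
\[
\sum_{c,i}\KL(Q_u\|Q_{u^{c,i}})
\le\E_{\pi\sim Q_u}\sum_{c,j,i}\xi_{c,j,i}(\pi)^2
\le\frac{25}2\rho^2\,\E_{\pi\sim Q_u}\ln\frac1{Q_u(\pi)}
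\le\frac{25}2\rho^2H.
\]
Substituting into \eqref{eq:chain} proves the lemma.
\end{proof}

\subsection{Success Probability Analysis}

\paragraph{A reference run.} Run the learner on the same pool and with the same random coins, but answer its queries as follows:
\begin{itemize}[leftmargin=1.5em,itemsep=1pt]
\item a query $(R,1)$ is answered \no{} exactly when $R$ contains a decoy;
\item a query $(R,0)$ is answered \no{} exactly when $R$ contains a pool point.
\end{itemize}
If the learner attempts more than $q$ queries, stop it with an arbitrary fixed output. This run is independent of $(c^\star,j^\star)$.

For $R\in\Qc$, its \emph{slice} in copy $c$ is $\{x\in\Omega:\iota_c(x)\in R\}$. By the Sauer--Shelah lemma, each copy has at most $(2^s+1)^V\le e^{sV}$ distinct slices. Call copy $c$ \emph{safe} if the following three conditions hold for its slices.
\begin{enumerate}[label=(S\arabic*),leftmargin=3em,itemsep=1pt]
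\item Every slice $T$ with $\mu(T)\le1/N$ contains $x_{c,j}$ for fewer than $2sV$ indices $j$.
\item Every slice $T$ with $P_{u_c}(T)\ge N^{-4}$ contains some $z_{c,j}$.
\item Every slice $T$ with $\mu(T)>1/N$ of a region queried in the reference run satisfies $u_c\notin B(T)$.
\end{enumerate}

\begin{lemma}[Most Copies Are Safe]\label{lem:safe}
$\frac1k\sum_c\Prob(\text{copy $c$ is not safe})\le0.2$.
\end{lemma}

\begin{proof}
A fixed set of measure at most $1/N$ contains $t=2sV$ or more of the $N$ pool points with probability at most $\binom NtN^{-t}\le1/t!\le e^{-t}$. So (S1) fails with probability at most $e^{-sV}$. A fixed set of $P_{u_c}$-measure at least $N^{-4}$ misses all $N^5$ decoys with probability at most $e^{-N}$. So (S2) fails with probability at most $e^{sV-N}\le e^{-sV}$.

For (S3), condition on all pool points and on the learner's coins. These are independent of $u$ and the decoys. Order the $kM$ decoys by their indices. For each query $(R,1)$ in the reference run, let $\Pi$ record the index of the first decoy in $R$, or the fact that there is none. Then $\Pi$ determines the run and takes at most $(kM+1)^q\le N^{7q}$ values.

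Each value of $\Pi$ specifies the queried regions, and then only requires certain individual decoys to lie inside or outside these regions. So $\Pi$ has the product form of Lemma~\ref{lem:info}. Since $u_1,\dots,u_k$ are independent, that lemma and \eqref{eq:q} give
\begin{equation}\label{eq:infobound}
\sum_cI(u_c;\Pi)\le I(u;\Pi)\le49\rho^2q\ln N=\frac{12544\,q\ln^2N}{s}\le1.3\cdot10^{-5}\,ks.
\end{equation}

Let $B_c(\Pi)$ be the union of the sets $B(T)$ appearing in (S3). By Lemma~\ref{lem:bad} and the bound $\ln q\le\ln N\le s/6400$,
\[
\mu(B_c(\Pi))\le qe^{-s/2048}\le e^{-s/4000}.
\]
So the event $\{u_c\in B_c(\Pi)\}$ has probability at most $e^{-s/4000}$ under the product of the marginals of $u_c$ and $\Pi$. Applying the data-processing inequality to its indicator gives
\[
\frac{s}{4000}\,\Prob\big(u_c\in B_c(\Pi)\big)\le I(u_c;\Pi)+\ln2.
\]
By \eqref{eq:infobound} and $s\ge32000$, the average over $c$ of the probability that (S3) fails is at most $0.052+0.087$. This holds for every value of the conditioning. Adding $2e^{-sV}$ completes the proof.
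\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Call an index $(c,j)\in[k]\times[N]$ \emph{exposed} if one of the following happens in the reference run:
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item its pool point lies in $R$ for some query $(R,1)$ that is answered \yes;
\item it is the only index whose pool point lies in $R$, for some query $(R,0)$;
\item it is the only index whose pool point receives label $0$ in the output.
\end{enumerate}

Suppose that the event of Lemma~\ref{lem:labels} holds and that $(c^\star,j^\star)$ is not exposed. The true answer to $(R,1)$ differs from the reference answer only if $R$ contains $\iota_{c^\star}(x^\star)$ and no decoy. This is excluded by (a). The true answer to $(R,0)$ differs only if $(c^\star,j^\star)$ is the sole pool index in $R$. This is excluded by (b). By induction on the queries, the true run equals the reference run, and by (c) its output is wrong.

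The set of exposed indices is independent of $(c^\star,j^\star)$. Therefore
\[
\Prob(\text{success})\le0.01+\frac{\E[\text{number of exposed indices}]}{kN}.
\]

Conditions (b) and (c) expose at most $q+1$ indices in total. For (a), consider a safe copy $c$ and a query $(R,1)$ answered \yes{} in the reference run. Its slice $T$ contains no decoy, so $u_c\in B(T)$ by (S2), and then $\mu(T)\le1/N$ by (S3). By (S1), the query exposes fewer than $2sV$ indices of this copy. An unsafe copy contributes at most $N$ indices. Using Lemma~\ref{lem:safe}, \eqref{eq:q} and $N=200kd^3V$,
\[
\Prob(\text{success})\le0.01+\frac{q+1}{kN}+\frac{2sVq}{N}+0.2\le0.23.
\]
Hence there is a fixed pool, labeling domain and target on which the learner succeeds with probability less than $1/2$.
\end{proof}

\section{Discussion}

With an unknown labeling domain and regions of polynomial VC dimension, the query complexity of halfspaces is $d^2$ up to factors polylogarithmic in $d$ and $n$. Three questions remain.

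\paragraph{Dependence on the pool size.} Our two bounds differ by $\mathrm{polylog}(d)$ factors when $n$ is a sufficiently large polynomial or quasi-polynomial in $d$. For much larger pools, they leave a gap between $\tilde\Omega(d^2+d\log n)$ and $\tilde O(d^2\log n)$. Closing it means deciding whether an adversary can make the learner pay the quadratic cost at many scales.

\paragraph{Simpler regions.} Theorem~\ref{thm:lower} shows that raising the VC dimension from $\tilde O(d^3)$ to any larger polynomial cannot reduce the exponent. We do not know whether a family of VC dimension $\tilde O(d)$ already attains it.

\paragraph{Running time.} Algorithm~\ref{alg:main} maintains $n^{O(d)}$ experts for a single halfspace. It is open whether $\tilde O(d^2\log n)$ queries can be achieved in time polynomial in $n$ and $d$.

\end{document}
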